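# The minimax estimation and detection of the spiked eigenvalues for a high-dimensional generalized Fisher matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the phase transition of a generalized spiked Fisher matrix limits every statistical procedure, or only those built on that matrix. The bulk spectrum is general and both covariance matrices are otherwise unrestricted. For estimation the transition is an absolute limit. We find the exact asymptotic minimax risks of a distant spike and of its eigenvector, show that the Fisher matrix attains them, and prove that no method estimates a close spike consistently. For testing the transition is not an absolute limit. We exhibit two values of one spike whose Fisher eigenvalues have contiguous laws, and a test that separates them with error tending to zero, uniformly over both covariance matrices.

## 1. Introduction

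Let two $p$-variate populations have covariance matrices $\Sigma_1,\Sigma_2$ with
$$\operatorname{spec}(\Sigma_1\Sigma_2^{-1})=\{\alpha,t_2,\dots,t_p\},\tag{1.1}$$
where $\alpha$ is the eigenvalue of interest and the $t_j$ form a general bulk. Inference on $\alpha$ is usually based on the Fisher matrix $S_1S_2^{-1}$ of the two sample covariance matrices. When $p$ is comparable to the sample sizes, only a *distant* spike produces a separated sample eigenvalue. A *close* spike does not.

This transition is well documented. Wang and Yao (2017) treated the white bulk $t_j\equiv1$. Jiang, Hu and Hou (2019) located the transition for a general bulk and proposed an estimator of the distant spikes, extending the one-sample work of Bai and Yao (2012). Jiang, Hou and Bai (2019) obtained the fluctuations of the sample spikes.

Much less is known about optimality. For a white bulk, Onatski, Moreira and Hallin (2013) and Johnstone and Onatski (2020) proved contiguity of the sample eigenvalues below the transition. Dharmawansa, Johnstone and Onatski (2014) proved local asymptotic normality above it. For one sample and a general bulk, Dobriban (2017) optimized over linear spectral statistics, and left open whether their power stays below one for close spikes.

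These results concern procedures based on eigenvalues. With two samples this is a real restriction. The invariance group is the general linear group, for which the Hunt–Stein theorem fails (Stein's example; see Lehmann and Romano, 2005, Section 8.5). Hence invariant procedures need not be minimax.

We remove both the white bulk and the restriction to eigenvalues. Theorems 2.1–2.3 show that the Fisher matrix is minimax for estimating a spike and its eigenvector, and that it gives the correct threshold for testing within one spectral gap. Theorem 2.4 shows that it can be beaten when the hypotheses are two gaps apart. The reason is that each gap has its own least favourable family.

Several ingredients are classical: least favourable subfamilies (Stein, 1956), higher-order information bounds (Bhattacharyya, 1946), cycle expansions in spiked models (Banerjee and Ma, 2018), and flows on trees (Lyons and Peres, 2016). The factorization in Section F is in the spirit of Lehner (1999).

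Section 2 states the theorems, Section 3 introduces the least favourable family, and Section 4 evaluates the bounds in an example. The proofs are in the Supplement.

## 2. The minimax limits for the spikes of a generalized Fisher matrix

We observe $X\in\mathbb R^{p\times n_1}$ and $Y\in\mathbb R^{p\times n_2}$. Put $S_1=XX^\top/n_1$, $S_2=YY^\top/n_2$ and $F=S_2^{-1/2}S_1S_2^{-1/2}$.

**Assumption 1.** All columns are independent, with law $N(0,\Sigma_1)$ in $X$ and $N(0,\Sigma_2)$ in $Y$.

**Assumption 2.** The $t_j$ in (1.1) lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$. They may include other spikes.

**Assumption 3.** $p/n_1\to c_1\in(0,\infty)$ and $p/n_2\to c_2\in(0,1)$.

Let $\Theta_p(\alpha)$ be the set of all positive definite pairs satisfying (1.1). In the lower bounds, procedures may use the exact values of the $t_j$. For $\alpha>0$ outside $\operatorname{supp}H$, define
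$$M=\int\frac{t\,dH(t)}{\alpha-t},\qquad J=\int\frac{\alpha t\,dH(t)}{(\alpha-t)^2},\qquad b_1=1+c_1M,\qquad b_2=1-c_2-c_2M,$$
$$h^2=c_1+c_2-c_1c_2,\qquad \psi(\alpha)=\alpha b_1/b_2,\qquad d=b_1b_2-h^2J.$$
This $\psi$ is the function of Jiang, Hu and Hou (2019). For all $\alpha,\gamma>0$, define
$$\rho_\gamma(\alpha)=\Big(\frac1{c_1}+\frac{\gamma^2}{c_2\alpha^2}\Big)^{-1}\int\frac{(t+\gamma)^2}{(t-\alpha)^2}\,dH(t)\in(0,\infty],\qquad \rho(\alpha)=\sup_{\gamma>0}\rho_\gamma(\alpha).$$

**Lemma 1.**

(i) Outside $\operatorname{supp}H$, $d$ has the sign of $1-\rho$, and $d=b_2^2\psi'$ wherever $\psi$ is finite. If $d>0$, then $b_1,b_2>d$.

(ii) If $H((\alpha_0,\alpha_1))=0$ and $\rho>1$ on $[\alpha_0,\alpha_1]$, then a single $\gamma$ gives $\rho_\gamma>1$ on $[\alpha_0,\alpha_1]$.

Call $\alpha$ *isolated* if $\liminf_p\min_j|t_j-\alpha|>0$. Call it *distant* if it is isolated and $\rho(\alpha)<1$, and *close* if $\rho(\alpha)>1$. By Lemma 1 these are the usual conditions $\psi'>0$ and $\psi'<0$, extended to points inside the bulk.

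Let $\lambda$ be the eigenvalue of $F$ with the same rank as $\alpha$ in (1.1), and let $\lambda_i$ run over the other $p-1$ eigenvalues. Set
$$\hat\alpha=\lambda\,\frac{1+n_2^{-1}\sum_i\lambda/(\lambda_i-\lambda)}{1-n_1^{-1}\sum_i\lambda_i/(\lambda_i-\lambda)}.\tag{2.1}$$
This is the estimator of Jiang, Hu and Hou (2019), with only $\lambda$ itself left out of the sums. It uses no knowledge of the bulk other than that rank.

**Theorem 2.1.** Let $\alpha$ be distant, and put $\sigma^2=2\alpha^2h^2/d$.

(i) If $\alpha_p\to\alpha$, then $\sqrt p(\hat\alpha-\alpha_p)\Rightarrow N(0,\sigma^2)$ along every sequence of pairs in $\Theta_p(\alpha_p)$.

(ii) With the infimum taken over all estimators, let
$$\mathcal R_p(r)=\inf_{\tilde\alpha}\ \sup_{|\alpha'-\alpha|\le r/\sqrt p}\ \sup_{\Theta_p(\alpha')}p\,E(\tilde\alpha-\alpha')^2.$$
Then $(\sigma^{-2}+\pi^2r^{-2})^{-1}\le\liminf_p\mathcal R_p(r)\le\limsup_p\mathcal R_p(r)\le\sigma^2$.

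Letting $r\to\infty$ shows that $\hat\alpha$ is efficient among all estimators.

Call $\alpha_0,\alpha_1$ *indistinguishable* if there are priors on $\Theta_p(\alpha_0)$ and $\Theta_p(\alpha_1)$ under which the laws of the full data $(X,Y)$ are mutually contiguous. In that case no test separates them with both maximal errors tending to zero, and no estimator is uniformly consistent at both.

**Theorem 2.2.**

(i) Every close $\alpha$ has a neighbourhood in which any two values are indistinguishable.

(ii) If $H((\alpha_0,\alpha_1))=0$ and every point of $[\alpha_0,\alpha_1]$ is close, then $\alpha_0$ and $\alpha_1$ are indistinguishable.

**Remark 2.1.** Part (ii) is a converse to exact separation. If a gap of $H$ contains a distant point $\alpha$, the number of population eigenvalues above $\alpha$ is found by counting the sample eigenvalues above $\psi(\alpha)$. If the gap and its endpoints are close, no method can tell at which end one given eigenvalue lies.

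**Remark 2.2.** The law of the eigenvalues of $F$ is the same throughout $\Theta_p(\alpha)$, and contiguity is transitive. By (i) and compactness, these laws are mutually contiguous over every compact interval of close values.

Now let $\Sigma_1v=\alpha\Sigma_2v$ with $v^\top\Sigma_2v=1$. We measure an estimator $\tilde v$ by the loss $\min_\pm(\tilde v\mp v)^\top\Sigma_2(\tilde v\mp v)$. The estimator $\tilde v=0$ has loss one.

**Theorem 2.3.** Suppose $\alpha\ne t_j$ for all $j$. The minimax risk for $v$ over $\Theta_p(\alpha)$ tends to $1$ if $\alpha$ is close, and to $1-d/b_1$ if $\alpha$ is distant. The latter value is attained by the solution of $S_1\hat v=\lambda S_2\hat v$ with $\hat v^\top S_2\hat v=db_2^2/b_1$.

The last theorem shows that the single-gap condition in Theorem 2.2(ii) cannot be dropped.

**Theorem 2.4.** There exist $t_*\in(1,3)$, $c_1>0$, $c_2\in(0,1)$, $\alpha_0<1$ and $\alpha_1>3$ with the following property. Let every $t_j$ belong to $\{1,t_*,3\}$, with $H$ uniform on these points. Then:

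(i) every point of $[\alpha_0,\alpha_1]$ is close, so the laws of the eigenvalues of $F$ under $\alpha_0$ and $\alpha_1$ are mutually contiguous;

(ii) there are tests $\varphi_p$ with
$$\sup_{\Theta_p(\alpha_0)}E\varphi_p+\sup_{\Theta_p(\alpha_1)}E(1-\varphi_p)\to0.$$

The test uses $F$ together with the span of a fixed block of coordinates. It recovers the exact number of population eigenvalues above at least one of the two gaps. Which gap that is depends on $(\Sigma_1,\Sigma_2)$.

## 3. A least favourable family and its information

Fix $\gamma>0$, and consider the pairs satisfying
$$\gamma\Sigma_1^{-1}+\Sigma_2^{-1}=I.\tag{3.1}$$
On this family $S_1-(\gamma n_2/n_1)S_2$ is sufficient, and the invariance group shrinks to the orthogonal group. Put $t_1=\alpha$, $s_{j1}=t_j+\gamma$ and $s_{j2}=(t_j+\gamma)/t_j$. The pair $\Sigma_a=U\operatorname{diag}(s_{ja})U^\top$, $a=1,2$, satisfies (3.1) and lies in $\Theta_p(\alpha)$.

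Give $U$ the Haar distribution. Let $P^\gamma_\alpha$ be the resulting law of the data, and $\mathcal I_p(\alpha)$ its Fisher information.

**Lemma 2.**

(i) If $\alpha$ is distant, $\gamma=c_2\psi(\alpha)/c_1$ and $\alpha_p\to\alpha$, then $\limsup\mathcal I_p(\alpha_p)/p\le\sigma^{-2}$.

(ii) Suppose $\rho_\gamma>1$ on a compact interval. There is $C$ such that, for each even $m$, the power function $\beta(\alpha)$ of any test under $P^\gamma_\alpha$ satisfies
$$|\beta'|\le C\sqrt m\,\beta^{1-1/m}+o(1),$$
uniformly over the interval and the test.

The proof rests on one identity. Write the data as $U(s_{ja}^{1/2}\xi_{j\mu})$, where column $\mu$ belongs to sample $a$ and the $\xi_{j\mu}$ are independent standard normal variables. Put $[i,j]_a=\sum_{\mu\in\text{sample }a}\xi_{i\mu}\xi_{j\mu}$, and call this an edge of colour $a$.

A *word* of length $k$ is $w=(a_1,j_1,a_2,\dots,j_{k-1},a_k)$, with distinct rows $j_l\ge2$. Its cycle is the Wick product
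$$C_w={:}[1,j_1]_{a_1}[j_1,j_2]_{a_2}\cdots[j_{k-1},1]_{a_k}{:}\,.$$
For $j\ge2$ not in $w$, let $C^j_w$ be the same cycle with row $1$ replaced by row $j$. Set $r_{ja}=(s_{ja}/s_{1a})^{1/2}$ and $\Delta_{ja}=r_{ja}^{-1}-r_{ja}$. Write $\equiv$ for equality of conditional expectations given the data. Then
$$r_{ja_k}C_w\equiv\sum_{b=1}^2\Delta_{jb}\,C_{(w,j,b)}+r_{ja_1}^{-1}C^j_w.\tag{3.2}$$

To see this, let $\partial_{j\mu}=\partial/\partial\xi_{j\mu}$, with Gaussian adjoint $\partial^*_{j\mu}=\xi_{j\mu}-\partial_{j\mu}$. Rotation of rows $1$ and $j$ has generator $L=\sum_\mu(r^{-1}\xi_{1\mu}\partial_{j\mu}-r\,\xi_{j\mu}\partial_{1\mu})$, where $r=r_{ja}$ on sample $a$. Its adjoint is
$$L^*=\sum_\mu\big\{(r^{-1}-r)\partial^*_{1\mu}\partial^*_{j\mu}+r^{-1}\partial^*_{j\mu}\partial_{1\mu}-r\,\partial^*_{1\mu}\partial_{j\mu}\big\}.$$
A function of the data, averaged over $U$, is rotation invariant. Hence $L^*P\equiv0$ for every polynomial $P$. Taking $P={:}[1,j_1]_{a_1}\cdots[j_{k-1},j]_{a_k}{:}$ gives (3.2).

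## 4. An example

Take the simulation design of Jiang, Hu and Hou (2019): $c_1=1/2$, $c_2=1/4$ and $H=(\delta_1+\delta_2)/2$. The following values are computed from the formulas above, not simulated.

| $\alpha$ | $d$ | $\sigma/\sqrt p$ at $p=400$ | minimax risk for $v$ |
|---|---|---|---|
| $10$ | $0.632$ | $0.70$ | $0.42$ |
| $0.1$ | $0.413$ | $0.0087$ | $0.10$ |

The upper transition lies between $3.9$ and $4$. By Theorem 2.2, a spike at $3.9$ is indistinguishable from one more bulk eigenvalue at $2$.

## 5. Conclusion

For a general bulk, the criterion $\psi'(\alpha)>0$ decides what can be estimated, and the Fisher matrix is efficient whenever it holds. For testing across several gaps, reducing the data to the Fisher eigenvalues can lose consistency.

We have not treated the boundary $\rho=1$, or efficiency for non-Gaussian data. The margin by which Theorem 2.4 passes the transition is positive but not explicit, and the exact testing threshold across several gaps remains open.

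# Supplement

## A. Proof of Lemma 1

(i) Let
$$K=\int\frac1{(t-\alpha)^2}\begin{pmatrix}c_1t^2&c_2\alpha t\\c_1\alpha t&c_2\alpha^2\end{pmatrix}dH(t).$$
This matrix is similar to $\int(t-\alpha)^{-2}ee^\top dH$, where $e=(\sqrt{c_1}\,t,\sqrt{c_2}\,\alpha)^\top$. The Rayleigh quotient of the latter at $(c_1^{-1/2},\gamma c_2^{-1/2}/\alpha)$ is $\rho_\gamma(\alpha)$. So $\rho$ is the Perron root of $K$, and the maximizing $\gamma$ stays in a compact subset of $(0,\infty)$ when $\alpha$ does.

At $\gamma=-\alpha$ the quotient is $c_1c_2/(c_1+c_2)<1$, so the other eigenvalue of $K$ is below one. Since $c_1b_2+c_2b_1=h^2$,
$$I-K=\begin{pmatrix}b_1-c_1J&-c_2J\\-c_1J&b_2-c_2J\end{pmatrix},\qquad\det(I-K)=d,\qquad(I-K)\binom{b_2}{b_1}=d\binom11.\tag{A.1}$$
This gives the sign of $d$. If $d>0$, then $(b_2,b_1)^\top/d=\sum_kK^k(1,1)^\top$ has entries above one. Finally, $\alpha M'=-J$ gives $b_2^2\psi'=d$.

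(ii) By Fatou's lemma, $\rho_\gamma$ and $\rho$ are lower semicontinuous. Thus $\rho_0=\min_{[\alpha_0,\alpha_1]}\rho>1$.

Let $a$ minimize $\rho$ on a compact subinterval of $(\alpha_0,\alpha_1)$, and choose $\gamma$ with $\rho_\gamma(a)=\rho(a)$. Then $\rho_\gamma'(a)=\rho'(a)$. Write $\rho_\gamma=N/Q$, where $N$ is the integral.

Fix $\alpha$ in the subinterval. The function $(1-(\alpha-a)u)^{-2}$ is convex where $(\alpha-a)u<1$. Its chord over $[-1/a,0]$ is $1+ku$, with $k=a(1-a^2/\alpha^2)$. For $t\in\operatorname{supp}H$, the point $u=1/(t-a)$ lies in that domain and outside $[-1/a,0]$, so there the function exceeds the chord. Integrating against $(t+\gamma)^2(t-a)^{-2}dH$ gives
$$N(\alpha)\ge N(a)+\tfrac k2N'(a),\qquad\text{while}\qquad Q(\alpha)=Q(a)+\tfrac k2Q'(a).$$
Hence $N(\alpha)-\rho(a)Q(\alpha)\ge\frac k2Q(a)\rho'(a)\ge0$, because $k$ has the sign of $\alpha-a$. So $\rho_\gamma\ge\rho_0$ on the subinterval.

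Let the subintervals increase and take a limit point of $\gamma$. The bound extends to the endpoints by monotone and dominated convergence. ∎

## B. Proof of Lemma 2

**Step 1: two facts on Wick products.** Let $n=\min(n_1,n_2)$. For a Wick-ordered path or cycle $C$ with $k$ edges on distinct rows, let $N(C)$ be the product of the sample sizes of its edges. Then
$$E\Big(\sum_Ca_CC\Big)^2\le\chi\,e^{k^2/n}\sum_Ca_C^2N(C).\tag{B.1}$$
Here $\chi=1$ for paths with prescribed first and last rows, $\chi=2$ for cycles written from row $1$, and $\chi=2k$ for cycles written from any row.

Indeed, a Wick pairing of $C'$ with $C$ turns the edges of $C'$ into a perfect matching of the $2k$ factors of $C$. Superposed on the edges of $C$, this matching forms $l$ loops. The pairing contributes zero unless each loop has one colour, and at most $\{N(C)N(C')\}^{1/2}n^{l-k}$ in any case.

The matching and the position of the first factor of $C'$ determine $C'$ and the pairing. There are at most $\chi$ such positions. The sum of $n^l$ over all matchings is $n(n+2)\cdots(n+2k-2)\le n^ke^{k^2/n}$. Schur's test now gives (B.1). Products of different lengths are orthogonal.

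For the second fact, view each monomial as a bipartite graph on its rows and columns, omitting the vertex of row $1$. Suppose that lengths are bounded, and that a graph with $q$ vertices has coefficient $O(p^{-q/2})$.

In the expectation of a product of such sums, each pairing glues the vertices into classes of size at least two. It contributes $O(p^{-1/2})$ unless every class has size two. In that case, since the graphs are connected, each graph is paired entirely with one other. We call this the *vertex count*.

**Step 2: a decomposition of the score.** Put $g_1=1$, $g_2=\gamma/\alpha$ and $m_a=n_ag_a^2$. The score of $P^\gamma_\alpha$ is the conditional expectation of
$$S=\frac{g_1C_{(1)}-g_2C_{(2)}}{2(\alpha+\gamma)}=:\sum_ax_{(a)}C_{(a)}.$$
Direct calculation gives $\Delta_{ja}^2=r_{ja}^2g_a^2(t_j-\alpha)^2/(t_j+\gamma)^2$. For $\eta\ge0$ and $R_1,R_2>0$, set
$$\kappa_j=\frac{(t_j+\gamma)^2}{(t_j-\alpha)^2+\eta},\qquad e_j=\frac1{\kappa_j}\sum_bm_bR_br_{jb}^2\ \ge\ \sum_bn_bR_b\Delta_{jb}^2,\qquad\Lambda_a=\sum_{j\ge2}\frac{r_{ja}^2}{e_j}.$$
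Then
$$R_a\Lambda_a=\frac1{m_a}\sum_{j\ge2}\kappa_j\pi_{ja},\qquad\pi_{ja}=\frac{m_aR_ar_{ja}^2}{\sum_bm_bR_br_{jb}^2}.\tag{B.2}$$
Below, the $\kappa_j$ and $R_a$ are bounded above and below. Thus $e_j\asymp p$.

For a word $w$ of length $k$ and last colour $a$, let $\Lambda_w$ be $\Lambda_a$ with the rows of $w$ omitted, so that $\Lambda_w=\Lambda_a+O(k/p)$. For $j\ge2$ not in $w$, put $u_j=r_{ja}/(e_j\Lambda_w)=O(1/p)$. These satisfy $\sum_ju_jr_{ja}=1$ and $\sum_ju_j^2e_j=1/\Lambda_w$.

Choose a depth $\ell$ and numbers $\epsilon_w\in[0,1]$, with $\epsilon_w=1$ at length $\ell$. Keep the fraction $\epsilon_w$ of each $C_w$, and rewrite the rest by (3.2) with weights $u_j$. With $x_{(w,j,b)}=(1-\epsilon_w)x_wu_j\Delta_{jb}$, this yields
$$S\equiv\sum_w\epsilon_wx_wC_w+\sum_{k<\ell}Z_k,\qquad Z_k=\sum_{|w|=k}\sum_j\frac{(1-\epsilon_w)x_wu_j}{r_{ja_1}}\,C_w^j.\tag{B.3}$$
Write $N_w=N(C_w)$, let $a(w)$ be the last colour of $w$, and put $\mathcal E_k=\sum_{|w|=k}x_w^2N_wR_{a(w)}$. By the definition of $e_j$ and by (B.1), for $k^2\le n$,
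$$\mathcal E_{k+1}\le\sum_{|w|=k}x_w^2N_w\frac{(1-\epsilon_w)^2}{\Lambda_w},\qquad EZ_k^2\le Ck\,\mathcal E_k/p.\tag{B.4}$$

**Step 3: the distant case.** Take $\eta=0$, and take $R_1=d/b_2$ and $R_2=d/b_1$ at the limit point $\alpha$. Since $r_{j2}^2=r_{j1}^2\alpha/t_j$ and $R_1/R_2=c_1\gamma/(c_2\alpha)$, we have $\pi_{j1}=t_j/(t_j+\gamma)+o(1)$. By (B.2) and (A.1),
$$R_a\Lambda_a\to R_a\sum_bK_{ab}/R_b=1-R_a.$$
Fix $\ell$, and take $\epsilon_w=R_{a(w)}$ at lengths below $\ell$. Then (B.4) gives
$$\sum_{|w|=k}\epsilon_w^2x_w^2N_w+\mathcal E_{k+1}\le(1+o(1))\mathcal E_k,\qquad\mathcal E_{k+1}\le(1-\min_aR_a+o(1))\mathcal E_k.$$
Summing over $k$,
$$\sum_w\epsilon_w^2x_w^2N_w\le\big\{1+C(1-\min_aR_a)^{\ell}+o(1)\big\}\mathcal E_1.\tag{B.5}$$
Moreover $m_2R_2/(m_1R_1)\to\gamma/\alpha$ and $\alpha+\gamma=\alpha h^2/(c_1b_2)$. Therefore
$$\frac{2\mathcal E_1}p\to\frac{R_1}{2c_1\alpha(\alpha+\gamma)}=\sigma^{-2}.$$
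The $Z_k$ have bounded variance. Applying (B.1) with $\chi=2$ to (B.3), and letting $\ell\to\infty$, proves (i).

**Step 4: the close case.** By monotone convergence and compactness, there are $\eta>0$ and $\rho_0>1$ such that $\sum_j\kappa_j/(m_1+m_2)\ge\rho_0^2$ on the interval for large $p$.

By (B.2) and the intermediate value theorem, we can choose $R_1+R_2=1$ so that both $R_a\Lambda_a$ equal this quotient. The $R_a$ are bounded below, because the $r_{ja}$ and $m_1/m_2$ are bounded above and below.

Take $\ell=\lceil\log^2p\rceil$, and $\epsilon_w=0$ at lengths below $\ell$. Then
$$\mathcal E_{k+1}\le\mathcal E_k/\rho_0.\tag{B.6}$$
So the first sum in (B.3) tends to zero in $L^2$, and $EZ_k^2\le Ck\rho_0^{-k}$.

For fixed $k$, the coefficients of $Z_k$ are $O(p^{-k})$. The vertex count gives $EZ_k^m=(m-1)!!\,(EZ_k^2)^{m/2}+o(1)$, so $\|Z_k\|_m\le\sqrt m\|Z_k\|_2+o(1)$.

A test $\varphi$ has $\beta'=E\varphi S$. Bound $E\varphi Z_k$ by $\beta^{1-1/m}\|Z_k\|_m$ for $k\le k_0$, and by $\|Z_k\|_2$ for $k>k_0$. Letting $k_0\to\infty$ proves (ii). ∎

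## C. Proof of Theorem 2.1

We use the following result of Silverstein and Choi (1995) and Bai and Silverstein (1998, 1999).

> Let $A_p$ be nonrandom and positive definite, with spectra in a compact subset of $(0,\infty)$ and a limiting spectral distribution. Let $M_A$ be the function $M$ of that distribution, and let $W_p$ be a white sample covariance matrix with ratio tending to $c$. Put $\phi(y)=y(1+cM_A(y))$. Suppose $y>0$ stays away from the spectra of $A_p$ and $\phi'(y)>0$. Then, with probability tending to one, $A_pW_p$ has no eigenvalue in a fixed neighbourhood of $\phi(y)$, and has as many eigenvalues above $\phi(y)$ as $A_p$ has above $y$. Near $\phi(y)$, the function $M$ of its limiting spectral distribution is $M_A\circ\phi^{-1}$.

Let $\Sigma_2=I$ and $\Sigma_1=T$. Apply the result to $T^{-1}S_2$ at the point $1/\alpha$, where $\phi=b_2/\alpha$ and $\phi'=1-K_{22}$. We obtain:

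**(C.1)** Suppose $\alpha$ stays away from the spectrum of $T$ and $K_{22}(\alpha)<1$. Then, with probability tending to one, $A=S_2^{-1/2}TS_2^{-1/2}$ has no eigenvalue near $y(\alpha)=\alpha/b_2$, and has as many eigenvalues above $y(\alpha)$ as $T$ has above $\alpha$. Also $y'(\alpha)>0$, and $M_A\circ y=M$ near $\alpha$.

Now apply the result to $A$, conditionally on $S_2$, noting that $\phi\circ y=\psi$. For distant $\alpha$, the same conclusions follow for the Fisher matrix at $z=\psi(\alpha)$, with $M_F\circ\psi=M$. In particular,
$$J_F:=-zM_F'(z)=b_1b_2J/d.$$

(i) By invariance, take $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}(\alpha_p,t_2,\dots,t_p)$. Delete the first row of the data, leaving $X_\circ,Y_\circ$ with Fisher eigenvalues $l_i$. The preceding paragraph applies to these $l_i$. Put $G(x)=(X_\circ X_\circ^\top/n_1-xY_\circ Y_\circ^\top/n_2)^{-1}$.

Write the deleted rows as $\sqrt{\alpha_p}\,\xi^\top$ and $\xi'^\top$. The Schur complement of the lower block in $S_1-xS_2$ is
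$$f(x)=\frac{\alpha_p|\xi|^2}{n_1}-\frac{x|\xi'|^2}{n_2}-w^\top Gw,\qquad w=\frac{\sqrt{\alpha_p}X_\circ\xi}{n_1}-\frac{xY_\circ\xi'}{n_2}.$$
Given $X_\circ,Y_\circ$, this is a Gaussian quadratic form. For complex $x$ near $z$, its matrix $Q$ has norm $O(1/p)$ with probability tending to one. Its conditional mean is $\bar f=\alpha_pB_1-xB_2$, where
$$B_1=1-\frac1{n_1}\sum\frac{l_i}{l_i-x},\qquad B_2=1+\frac1{n_2}\sum\frac x{l_i-x}.$$
At $x=z$ we have $B_a\to b_a$, and hence $f(z)\to0$.

With $\mathbf v=(1,-Gw)$, we have $f'=-\mathbf v^\top S_2\mathbf v\le-\lambda_{\min}(S_2)$. So $f$ has exactly one zero near $z$, and that zero tends to $z$. By the inertia formula for Schur complements, it is $\lambda$.

Computing the three blocks of $Q$ at $x=z$ gives
$$\|Q\|_F^2=\frac{\alpha_p^2}{n_1^2}\Big(n_1-p+1+\sum\frac{z^2}{(l_i-z)^2}\Big)+\frac{z^2}{n_2^2}\Big(n_2-p+1+\sum\frac{l_i^2}{(l_i-z)^2}\Big)+\frac{2\alpha_pz^2}{n_1n_2}\sum\frac{l_i}{(l_i-z)^2}.$$
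Using $c_1\alpha+c_2z=\alpha h^2/b_2$, we obtain
$$p\|Q\|_F^2\to\alpha^2c_1b_1+z^2c_2b_2+(c_1\alpha+c_2z)^2J_F=\alpha^2h^2b_1^2/d.$$
Thus $\sqrt p(f-\bar f)(z)\Rightarrow N(0,b_1^2\sigma^2)$. By Cauchy's formula, $(f-\bar f)'=O_P(p^{-1/2})$ uniformly near $z$, so $z$ may be replaced by $\lambda$ here.

By interlacing, the denominator and numerator of the fraction in (2.1) equal $B_1(\lambda)$ and $B_2(\lambda)$ up to $O_P(1/p)$. Since $f(\lambda)=0$,
$$\hat\alpha-\alpha_p=(f-\bar f)(\lambda)/B_1(\lambda)+O_P(1/p).$$
This proves (i).

(ii) For the upper bound, project $\hat\alpha$ onto the parameter interval and use (i). The loss is then bounded.

For the lower bound, use $P^\gamma_{\alpha'}$ with the squared-cosine prior on the interval, whose information is $\pi^2p/r^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $(\sup\mathcal I_p+\pi^2p/r^2)^{-1}$. Lemma 2(i) finishes the proof. ∎

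## D. Proof of Theorem 2.2

In case (i) by lower semicontinuity, and in case (ii) by Lemma 1(ii), some $\gamma$ gives $\rho_\gamma>1$ on the interval in question.

By Lemma 2(ii), for each even $m$ there are $\delta_p\to0$ such that $(\beta+\delta_p)^{1/m}$ has Lipschitz constant at most $2C/\sqrt m$. Suppose $\beta(\alpha_0)\to0$. Then
$$\limsup_p\beta(\alpha_1)\le\big(2C|\alpha_1-\alpha_0|/\sqrt m\big)^m$$
for every even $m$, so $\beta(\alpha_1)\to0$. The roles of $\alpha_0$ and $\alpha_1$ are symmetric. Hence $P^\gamma_{\alpha_0}$ and $P^\gamma_{\alpha_1}$ are mutually contiguous. ∎

## E. Proof of Theorem 2.3

**Lower bound.** Work under $P^\gamma_\alpha$, with the parameters of Step 3 or Step 4 of Section B and a fixed depth $\ell$. We may assume $\tilde v$ is bounded, since replacing very large values by zero lowers the loss. Put $V_j=s_{j2}^{1/2}(U^\top\tilde v)_j$. The loss equals $|V|^2-2|V_1|+1$.

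Append an independent column $y_0$ from population 2, indexed by $\mu=0$. Run Step 2 starting from ${:}\xi_{10}^2{:}$ with coefficient one, restricting the first edge of every word to column $0$. That edge then counts as $1$ in $N_w$, and $\mathcal E_1=R_2$.

The identity (3.2) acquires one further term, of Wick degree four in column $0$. This term is orthogonal to $(\tilde v^\top y_0)^2=(\sum_jV_j\xi_{j0})^2$. Multiply (B.3) by this square and integrate out column $0$. The result is
$$EV_1^2=E\,V_1\langle V,W\rangle+E\,V^\top W'V.$$
Here $W_1=\epsilon_{(2)}$. For $j\ge2$, $W_j$ is the sum of $\epsilon_wx_w$ times the path left by deleting the first edge of $C_w$, over words with $j_1=j$. The matrix $W'$ arises in the same way from the $Z_k$.

By (B.1) with $\chi=1$, and by (B.4)–(B.6),
$$E\|W'\|_F^2=O(1/p),\qquad E|W|^2\le R+o(1).$$
As $\ell\to\infty$, the constant $R$ tends to $d/b_1$ in the distant case and to $0$ in the close case.

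Also $\operatorname{Var}|W|^2\to0$, by the vertex count. Indeed, in $\sum_{j,j'}EW_j^2W_{j'}^2$, a pairing that joins a path of $W_j$ to a path of $W_{j'}$ creates a class of size above two.

Along a subsequence, let $EV_1^2\to a$ and $E|V|^2\to b$. Cauchy–Schwarz gives $a\le\sqrt{Rab}$, that is, $a\le Rb$. The limiting risk is therefore at least $b-2\sqrt{Rb}+1\ge1-R$.

**Upper bound.** In the notation of Section C, $\hat v$ is a multiple of $\mathbf v(\lambda)$, and
$$\mathbf v^\top S_2\mathbf v=-f'(\lambda)\to b_2+(c_1\alpha+c_2z)J_F/z=b_1b_2^2/d.$$
The quadratic form $|Gw|^2$ concentrates at its conditional mean, which is
$$\frac\alpha{n_1}(x\operatorname{tr}G)'+\frac{x^2}{n_2}(\operatorname{tr}G)'.$$
The Sherman–Morrison formula, applied to each column of $Y_\circ$, gives $B_2(x)\{1-x\operatorname{tr}G(x)/n_2\}\to1$ for nonreal $x$. Vitali's theorem extends this, with derivatives, to $x$ near $z$. Consequently
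$$|\mathbf v|^2\to\frac1{b_2}+\frac{(c_1\alpha+c_2z)J_F}{zb_2^2}=\frac{b_1}d.$$
So $\hat v=\pm(d/b_1+o_P(1))\mathbf v$, and its loss tends to $1-d/b_1$. The loss is at most $C+C/\lambda_{\min}(S_2)$, which is uniformly integrable because $c_2<1$. ∎

## F. Proof of Theorem 2.4

**Step 1: two critical gaps.** Fix a small ratio $\theta=c_2/c_1$. The minimum of $\rho/c_1$ over each of the gaps $(1,t_*)$ and $(t_*,3)$ is continuous in $t_*$. When one gap shrinks, its minimum diverges while the other stays bounded.

So the two minima agree for some $t_*$, lying in a compact subset of $(1,3)$ that does not depend on $\theta\le1$. Let $c$ be the value of $c_1$ that makes both minima of $\rho$ equal to one. It is bounded above and below, uniformly in $\theta$. Fix $c_2=\theta c$.

All population quantities below are evaluated at $c_1=c$. The actual ratio will be $c_1=(1+\delta)c$, for a small $\delta>0$. For that ratio $\rho>1$ on a neighbourhood of $[1,3]$. We choose $\alpha_0,\alpha_1$ in this neighbourhood, and (i) follows from Remark 2.2.

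Let $a_i$, $i=1,2$, be minimizers of $\rho$ in the two gaps. Put $z_i=\psi(a_i)$ and $\gamma_i=c_2z_i/c$. Since $d$ has a double zero at $a_i$, the function
$$\alpha b_1-z_ib_2=c(\alpha+\gamma_i)M+\alpha-z_i(1-c_2)=-c\int\frac{t(t+\gamma_i)}{t-\alpha}\,dH+\text{(affine in }\alpha)\tag{F.1}$$
has a triple zero there. By the intermediate value theorem, it also has a zero $a_i^\circ$ in the other gap. It has at most four zeros, so $z_1\neq z_2$.

As $\theta\to0$, the points $a_i$ stay away from the atoms, and so the $z_i$ stay bounded. By (F.1), the points $a_i^\circ$ also stay away from the atoms. Fix $\theta$ so small that $K_{22}<1$ at all four points. Then (C.1) applies at each of them.

**Step 2: the additional statistic.** Let $Z$ consist of the last $k=\lfloor\nu p\rfloor$ coordinate vectors, where $\nu>0$ is small. Let $\Pi$ be the orthogonal projection onto the range of $S_2^{-1/2}Z$.

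A linear change of coordinates, applied to both the data and $Z$, conjugates $(F,\Pi)$ by an orthogonal matrix. We may therefore take $\Sigma_2=I$ and $\Sigma_1=T$, with $Z$ an arbitrary matrix of orthonormal columns. We argue along an arbitrary sequence of such $(T,Z)$, which gives the required uniformity.

Given $S_2$, the matrices $A=S_2^{-1/2}TS_2^{-1/2}$ and $\Pi$ are fixed, and $F=A^{1/2}\Xi\,\Xi^\top A^{1/2}/n_1$ with $\Xi$ standard Gaussian. By (C.1), with probability tending to one, the spectrum of $A$ lies in a fixed compact set $\mathcal K\subset(0,\infty)$ that avoids the four points $y(a_i)$, $y(a_i^\circ)$.

Write $\tau=p^{-1}\operatorname{tr}$, and put
$$\omega_i=y(a_i),\qquad R_\zeta=A(A-\zeta)^{-1},\qquad\tilde\Pi=A^{-1/2}\Pi A^{-1/2},\qquad w_i(\zeta)=\tau(R_{\omega_i}^2R_\zeta\tilde\Pi).$$

*Claim.* For small fixed $\nu$, the largest of the four numbers $|w_i(\omega_i)|$, $|w_i(y(a_i^\circ))|$ exceeds a positive constant, with probability tending to one.

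The number $w_i(\zeta)$ is the second divided difference, at $(\omega_i,\omega_i,\zeta)$, of $y^2\tau\{\Pi(A-y)^{-1}\}$. Moreover,
$$\operatorname{tr}\Pi(A-y)^{-1}=\operatorname{tr}\big\{(Z^\top S_2^{-1}Z)^{-1}Z^\top(T-yS_2)^{-1}Z\big\}.$$
The matrix $n_2(Z^\top S_2^{-1}Z)^{-1}$ is white Wishart, of dimension $k$ with $n_2-p+k$ degrees of freedom. So $(Z^\top S_2^{-1}Z)^{-1}$ is within $O(\sqrt\nu)$ of $(1-c_2)I$ in norm.

The deterministic equivalent of Rubio and Mestre (2011) gives
$$k^{-1}\operatorname{tr}Z^\top\big\{(T-y(\alpha)S_2)^{-1}-(T-\alpha)^{-1}\big\}Z\to0$$
for nonreal $\alpha$ near the four points. By Vitali's theorem this holds uniformly near them. Finally,
$$k^{-1}\operatorname{tr}Z^\top(T-\alpha)^{-1}Z=g_f(\alpha)+o(1),\qquad g_f(\alpha)=\sum_{t\in\{1,t_*,3\}}\frac{f_t}{t-\alpha},$$
for a probability vector $f$ depending on $(T,Z)$.

Thus the four numbers, before taking absolute values and divided by $\nu(1-c_2)$, equal four fixed linear functionals of $f$, up to $O(\sqrt\nu)+o_P(1)$. By compactness, it suffices to show that these functionals have no common zero.

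The two functionals with index $i$ vanish exactly when $y^2g_f$ agrees with an affine function of $y$ at the nodes $a_i,a_i,a_i,a_i^\circ$, counted with multiplicity. We have the identity $h^2y(\alpha)=c\alpha+c_2\psi(\alpha)$, and $\psi-z_i$ vanishes at these nodes. So $y$ may be replaced by $c(\alpha+\gamma_i)/h^2$. The conditions become
$$\sum_t\frac{f_t\,(t+\gamma_i)^2}{(t-a_i)^2(t-a)}=0,\qquad a\in\{a_i,a_i^\circ\}.$$
These are two independent equations in three unknowns. Taking second divided differences in (F.1) shows that their solutions are $f_t\propto t/(t+\gamma_i)$. Since $\gamma_1\ne\gamma_2$, no probability vector solves both systems. This proves the claim.

**Step 3: opening a gap.** Put
$$N_i(\zeta)=\{1-c\,\tau(R_{\omega_i}R_\zeta)\}\,\tau(R_{\omega_i}^3\tilde\Pi R_\zeta\tilde\Pi)+c\,w_i(\zeta)^2.$$
The expression in braces tends to the divided difference of $\phi(y)=y(1+cM_A(y))$ at $(\omega_i,\zeta)$. Because $\phi\circ y=\psi$, this limit vanishes at $\zeta=\omega_i$ and at $\zeta=y(a_i^\circ)$. By the claim, some $|N_i|$ is bounded below at one of these points.

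The $N_i$ are analytic and locally uniformly bounded on the connected set $\mathbb C\setminus\mathcal K$. By Montel's theorem and the identity theorem, there is a finite set $\mathcal Z$ of negative numbers on which $\max_{i,\zeta}|N_i(\zeta)|$ is bounded below. We take these numbers so large in modulus that $c|\tau(R_{\omega_i}R_\zeta)|$, $c\tau(R_\zeta^2)$ and $c|\tau(R_\zeta)|$ are at most $1/2$.

For $i\in\{1,2\}$, $\zeta\in\mathcal Z$, $s=\pm1$ and small $\beta>0$, write $R=R_{\omega_i}$ and $R'=R_\zeta$. Define
$$B=\begin{pmatrix}1&0\\0&s\end{pmatrix},\qquad\Omega=\begin{pmatrix}R^{-1}&\beta\tilde\Pi\\\beta\tilde\Pi&sR'^{-1}\end{pmatrix},\qquad\Phi(x)=B\,\tau\{\Omega^{-1}(x\otimes I)\Omega^{-1}\}\,B.$$
Here $x$ is a symmetric $2\times2$ matrix, and $\tau$ acts blockwise. The blocks of $\Omega^{-1}$ are
$$R+s\beta^2R\tilde\Pi R'\tilde\Pi R+O(\beta^4),\qquad-s\beta R\tilde\Pi R'+O(\beta^3),\qquad sR'+O(\beta^2).$$
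In the coordinates $(x_{11},x_{12},x_{22})$, to the orders that matter, $\Phi$ has the matrix
$$\begin{pmatrix}\tau R^2+2s\beta^2\tau(R^3\tilde\Pi R'\tilde\Pi)&-2s\beta w_i(\zeta)&O(\beta^2)\\-\beta w_i(\zeta)&\tau(RR')&O(\beta)\\O(\beta^2)&O(\beta)&\tau R'^2\end{pmatrix}.$$
Since $c\tau R^2\to1$, the spectral radius of $c\Phi$ is
$$1+\frac{2sc\beta^2N_i(\zeta)}{1-c\tau(RR')}+O(\beta^3)+o_P(1).$$
The sign $s$ is free. Fix $\beta$ small, and then $\delta$ small. With probability tending to one, some triple $(i,\zeta,s)$ makes the spectral radius of $(p/n_1)\Phi$ smaller than a fixed number below one.

**Step 4: exact counting.** For such a triple, put $\Gamma^{-1}=B^{-1}-(p/n_1)\tau(\Omega^{-1})$. For small $\beta$ and $\delta$, this matrix is close to $\operatorname{diag}(b_1(a_i),\,s(1-c\tau R'))$. So it has the inertia of $B$. Consider
$$\mathcal D=\Gamma\otimes F+\begin{pmatrix}-\omega_iI&\beta\Pi\\\beta\Pi&-s\zeta I\end{pmatrix}.$$
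We show that, with probability tending to one, $\|\mathcal D^{-1}\|\le C$ and $\mathcal D$ has the inertia of $\Omega$.

Condition on $S_2$. Let $\mathbf W$ be the symmetric block matrix with off-diagonal block $I_2\otimes\Xi/\sqrt{n_1}$ and zero diagonal blocks. Write $\mathbf W=\sum_qg_qA_q$, with independent standard normal $g_q$. Put
$$\mathcal S(\cdot)=\sum_qA_q(\cdot)A_q,\qquad\mathbf\Omega=\operatorname{diag}(\Omega,-B^{-1}\otimes I_{n_1}),\qquad\mathbf L_u=\mathbf\Omega+u^2\mathcal S(\mathbf\Omega^{-1})+u\mathbf W,\quad0\le u\le1.$$
The lower block of $\mathbf L_1$ is $-\Gamma^{-1}\otimes I$. Its Schur complement is $\Omega-B\otimes I+\Gamma\otimes\Xi\Xi^\top/n_1$, which is congruent to $\mathcal D$ through $I_2\otimes A^{1/2}$.

In the free model, $\mathbf W$ is replaced by $\mathbf a+\mathbf a^*$, where $\mathbf a=\sum_qA_q\otimes l_q$ and the $l_q$ are free creation operators. Since $\mathbf a^*(\cdot)\mathbf a=\mathcal S(\cdot)$,
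$$\mathbf L_u^{\rm free}=(1+u\mathbf\Omega^{-1}\mathbf a)^*\,\mathbf\Omega\,(1+u\mathbf\Omega^{-1}\mathbf a).$$
Moreover $\|(\mathbf\Omega^{-1}\mathbf a)^m\|^2=\|\Psi^m(I)\|$, where $\Psi(\cdot)=\mathcal S(\mathbf\Omega^{-1}\cdot\mathbf\Omega^{-1})$. On matrices $\operatorname{diag}(x\otimes I,x'\otimes I)$, the map $\Psi^2$ acts on $x$ by $(p/n_1)\Phi$, and on $x'$ by a similar map. So these norms decay geometrically, uniformly in $p$. Hence $\mathbf L_u^{\rm free}$ has a uniformly bounded inverse.

We now use Bandeira, Boedihardjo and van Handel (2023). Consider a symmetric Gaussian matrix of dimension $O(p)$, with arbitrary mean, with $\|\sum_qA_q^2\|=O(1)$, and whose entries have a covariance matrix of norm $O(1/p)$. Their spectral inclusion theorem shows that, with probability tending to one, its spectrum lies within $O(p^{-1/4}\log^{3/4}p)$ of that of its free model.

Apply this on a fine fixed grid of $u$, and use Lipschitz continuity in $u$. All the $\mathbf L_u$ then have bounded inverses, so $\mathbf L_1$ has the inertia of $\mathbf L_0=\mathbf\Omega$. As $\Gamma$ and $B$ have the same inertia, $\mathcal D$ has the inertia of $\Omega$.

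For small $\beta$, this is the inertia of $\operatorname{diag}(R^{-1},sR'^{-1})$. By (C.1), the number $n_+(\mathcal D)$ of positive eigenvalues therefore satisfies
$$n_+(\mathcal D)-p\,1_{\{s=1\}}=\#\{\text{eigenvalues of }T\text{ above }a_i\}.\tag{F.2}$$

**Step 5: the test.** It remains to estimate $\Phi$ and $\Gamma$. Condition on $S_2$ and apply Wick's formula. The normalized trace of any fixed word in $(F,\Pi)$ has variance tending to zero. Up to $o(1)$, its mean is the normalized trace of the same word in $(A,\Pi)$, plus a known polynomial in $p/n_1$ and in traces of words with fewer factors $A$. By induction, all mixed moments of $(A,\Pi)$ have uniformly consistent estimators.

By polynomial approximation on $\mathcal K$ and the Neumann series in $\beta$, the blocks of $\Omega^{-1}$ are uniform limits of fixed polynomials in $(A,\Pi)$. So $\Phi$ and $\Gamma$ have uniformly consistent estimators, for each of the finitely many triples.

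Select the triple with the smallest estimated spectral radius, and form $\mathcal D$ with the estimated $\Gamma$. Since $\|\mathcal D^{-1}\|\le C$ and $\|F\|=O_P(1)$, identity (F.2) still holds with probability tending to one.

For either $i$, we have $\alpha_0<a_i<\alpha_1$. So the right side of (F.2) is $\#\{j\ge2:t_j>a_i\}$ under $\alpha_0$, and is larger by one under $\alpha_1$. The test that rejects in the latter case proves (ii). ∎
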